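# Light-Tailed Losses and Heavy-Tailed Gradients: Tight Complexity Bounds for Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fradin, Sadiev, Condat and Richtárik determined the complexity of finding stationary points when stochastic gradients have $p$ bounded moments and their increments have $q$ bounded moments. Their exponent diverges as $p\to1$, and their model leaves the loss values unrestricted. We show that the tail index $s$ of the loss changes the exponent, and we determine the dimension-free minimax complexity for $s\in[1,\infty]$ and $p,q\in[1,2]$. Under $q$-weak average smoothness our bounds match up to constants for $q>1$, and up to a squared logarithm for $q=1$. With bounded loss noise and $p=q$, the optimal exponent drops from $\frac{2p-1}{p-1}$ to $\frac{4p+1}{2p-1}\le5$. With nonnegative losses and mean-squared smoothness, one gradient moment already gives complexity $\Theta(\varepsilon^{-6})$. The optimal method clips gradients before differencing them at dyadic lags. The lower bounds hold for all randomized algorithms, even with sample reuse and higher derivatives.

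## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x):=\mathbb E_\xi[f(x,\xi)],$$
for smooth nonconvex $F$, and seek a point with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$. With finite variance and mean-squared smoothness, the optimal number of samples has order $\varepsilon^{-3}$ (Arjevani et al., 2023). Fradin et al. (2025) extended this to heavy tails. If the gradient noise has a bounded $p$-th moment and gradient increments have a bounded $q$-th moment, the complexity is
$$\Big(\frac{\sigma_1}{\varepsilon}\Big)^{\frac p{p-1}}+\frac{\bar L\Delta}{\varepsilon^2}\Big(\frac{\sigma_1}{\varepsilon}\Big)^{\frac p{q(p-1)}}.\tag{1}$$
This has order $\varepsilon^{-12}$ for $p=q=1.1$, and no finite guarantee exists for $p=1$.

The model behind (1) says nothing about the values $f(x,\xi)$, although in learning problems we usually know something about them. Most losses are nonnegative, and many are bounded apart from a deterministic regularizer. This leads to the question:

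*How much do heavy-tailed gradients cost when the loss itself is well behaved?*

### 1.1 Our Contributions

Suppose that $f-F$ has $L^s$ norm at most $\sigma_0$, and let $r$ be the harmonic mean of $s$ and $q$. We prove that the complexity is
$$\boxed{\ \frac{\sigma_1^2}{\varepsilon^2}\Lambda^{\frac2p-1}+\frac{\bar L\Delta\sigma_1}{\varepsilon^3}\Lambda^{\frac1p+\frac1q-1},\qquad \Lambda=\min\Big\{\Big(\frac{\sigma_1}\varepsilon\Big)^{\frac p{p-1}},\Big(\frac{\sqrt{\sigma_0\bar L}}\varepsilon\Big)^{\frac r{r-1}}\Big\}.\ }\tag{2}$$
The rate (1) is the case $\sigma_0=\infty$. Nonnegative losses correspond to $s=1$ and $\sigma_0=\Delta$.

**Table 1.** Optimal exponent of $1/\varepsilon$, to two decimals. The last row holds up to logarithms.

| $(p,q)$ | Unrestricted loss (Fradin et al.) | Nonnegative loss | $s=2$ | $s=\infty$ |
|---|---|---|---|---|
| $(2,2)$ | 3 | 3 | 3 | 3 |
| $(1.5,1.5)$ | 4 | 4 | 3.8 | 3.5 |
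| $(1.1,2)$ | 11 | 5.27 | 3.82 | 3.55 |
| $(1.1,1.1)$ | 12 | 12 | 5.77 | 4.5 |
| $(1,2)$ | $\infty$ | 6 | 4 | 3.67 |
| $(1,1)$ | $\infty$ | $\infty$ | 7 | 5 |

- **An optimal method.** Normalized descent with dyadic differences of clipped gradients attains (2). It never observes a loss value.
- **Tight lower bounds.** We prove (2) against all randomized algorithms. The main new tool is a smooth function that imitates a hidden linear form on every point the algorithm can reach, while its derivatives reveal no new direction.
- **Similarity and high probability.** We also determine the complexity, up to logarithms, when the objective and the noise have separate smoothness constants. The upper bound holds with high probability.

### 1.2 Related Works

**Heavy-tailed complexity.** Without smoothness of the samples, the optimal rate is $\varepsilon^{-(3p-2)/(p-1)}$ (J. Zhang et al., 2020; Hübler et al., 2025; Liu and Zhou, 2025). Variance reduction in this regime was studied by Liu et al. (2023) and He et al. (2025). Fradin et al. (2025) proved (1), with a lower bound for zero-respecting algorithms. Jiang (2027) attained it without knowing $p$ or $q$ and extended the lower bound to randomized algorithms. These rates do not exploit the loss values.

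**Nonnegative losses.** If every sample is nonnegative and $L$-smooth, then $\|\nabla f\|^2\le2Lf$, so the gradients have finite variance (Srebro et al., 2010; Lei et al., 2019). This samplewise inequality is unavailable under average smoothness. We apply it instead to the part of the objective that clipping discards. That clipping bias depends only on one-dimensional projections of the noise is known from mean estimation (Catoni and Giulini, 2018). See H. Zhang et al. (2026) for the role of noise geometry in convex optimization.

**Techniques.** Our dyadic estimator follows nested and tree-based variance reduction (Zhou et al., 2018; Asi et al., 2021). The descent argument follows Cutkosky and Mehta (2020). The chain of stages, with rare noise at its front, comes from Carmon et al. (2020) and Arjevani et al. (2023). Hiding a direction among many weakly informative samples appears in finite-sum lower bounds (Wu et al., 2026, and references there). Losses that recognize past samples from the query point appear in Amir et al. (2021).

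## 2 Notation and Assumptions

For $a\in[1,\infty]$, let $a'$ be the conjugate exponent, so $1/a+1/a'=1$. We write $\|Z\|_{L^a}$ for the $L^a$ norm of $\|Z\|$, and use the operator norm for matrices. The map $\mathrm{clip}(\cdot,\lambda)$ is the projection onto the centered ball of radius $\lambda$. We set $0/\|0\|=0$. The letter $C$ denotes universal constants, while $O(\cdot)$ and $\Omega(\cdot)$ may hide dependence on $s,p,q$.

Each $f(\cdot,\xi)$ is continuously differentiable, $\mathbb E\nabla f=\nabla F$, and $\zeta(x,\xi):=\nabla f(x,\xi)-\nabla F(x)$. We take $p,q\in[1,2]$ and $s\in[1,\infty]$. The conditions below are required for all $x,y$.

**Assumption 2.1 (Lower boundedness).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2.2 (Gradient moments).** $\|\zeta(x,\xi)\|_{L^p}\le\sigma_1$.

**Assumption 2.3 ($q$-weak average smoothness).** $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_{L^q}\le\bar L\|x-y\|$.

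**Assumption 2.4 (Smoothness and $(q,\delta)$-similarity).** $\nabla F$ is $L_1$-Lipschitz and $\|\zeta(x,\xi)-\zeta(y,\xi)\|_{L^q}\le\delta\|x-y\|$.

These are the first-order assumptions of Fradin et al., with $p=1$ allowed. Assumption 2.3 implies Assumption 2.4 with constants $(\bar L,2\bar L)$, and follows from it with constants $(\bar L/2,\bar L/2)$. We add one of two conditions on the loss.

**Assumption 2.5 (Loss moments).** $\|f(x,\xi)-F(x)\|_{L^s}\le\sigma_0$.

**Assumption 2.6 (Nonnegative losses).** $f\ge0$ and $F(x_0)\le\Delta$. Under this assumption we set $s=1$ and $\sigma_0=\Delta$ in all formulas.

Define $r$ by $2/r=1/s+1/q$, and suppose $\max\{p,r\}>1$. Put
$$\Lambda:=\min\Big\{\Big(\frac{\sigma_1}\varepsilon\Big)^{p'},\Big(\frac{\sqrt{\sigma_0\delta}}\varepsilon\Big)^{r'}\Big\},\qquad B:=\frac{\sigma_1^2}{\varepsilon^2}\Lambda^{\frac2p-1},\qquad Q:=\frac{\sigma_1}\varepsilon\Lambda^{\frac1p+\frac1q-1}.$$
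Throughout, $\varepsilon\le c\min\{\sigma_1,\sqrt{\sigma_0\delta},\sqrt{L_1\Delta}\}$ for a small universal $c\le1/144$. In statements under Assumption 2.3, read $L_1=\delta=\bar L$ in these definitions.

The number $\theta:=1/\Lambda\le1/144$ satisfies
$$\min\big\{\sigma_1\theta^{1/p'},\ \sqrt{\sigma_0\delta}\,\theta^{1/r'}\big\}=\varepsilon.\tag{3}$$
In particular $1\le Q\le B$. Changing $\varepsilon$ or $\delta$ by a constant factor changes $\Lambda,B,Q$ by factors depending only on $s,p,q$.

We repeatedly use the standard inequality for a function $H$ with $L$-Lipschitz gradient:
$$\|\nabla H(x)\|^2\le2L\,(H(x)-\inf H).\tag{4}$$

## 3 Lower Complexity Bounds

Fix any integer $K\ge1$. In each round, a randomized algorithm selects a fresh or previously used sample $\xi$, together with $K$ points. At each point it receives $F(x)$, $f(x,\xi)$ and all existing derivatives of $f(\cdot,\xi)$. Its output is arbitrary. Let $\mathfrak m_\varepsilon$ be the least number of rounds that guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every admissible instance in every dimension.

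### 3.1 Under $q$-Weak Average Smoothness

**Theorem 3.1.** Under Assumptions 2.1–2.3 and either Assumption 2.5 or 2.6,
$$\mathfrak m_\varepsilon=\Omega\Big(B+\frac{\bar L\Delta}{\varepsilon^2}Q\Big).$$

To explain the difficulty, suppose that progress requires learning a direction $a$. A sample of probability $\theta$ supplies the gradient $-(a+\kappa v_j)/\theta$, where $v_j$ is a random distraction. About $\kappa^2$ such samples should be needed to learn $a$.

For the loss noise to be small, the other samples must have values close to those of $F$. They must therefore track $\langle a,x\rangle$ very accurately, while their gradients must not disclose $a$. We achieve this with an implicitly defined function $\hat z(x)$. On the span of the vectors $a+\kappa v_j$ observed so far, $\hat z(x)$ is close to $\langle a,x\rangle$ and $\nabla\hat z(x)$ stays in that span.

### 3.2 Under $(q,\delta)$-Similarity

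**Theorem 3.2.** Under Assumptions 2.1, 2.2, 2.4 and 2.5,
$$\mathfrak m_\varepsilon=\Omega\Big(B+\frac{L_1\Delta}{\varepsilon^2}+\frac\Delta{\varepsilon^2}\min\{L_1B,\ \delta Q\}\Big).\tag{5}$$

For $p>1$, letting $\delta\to\infty$ gives $\Omega(L_1\Delta\varepsilon^{-2}(\sigma_1/\varepsilon)^{p'})$ for every $\sigma_0>0$. Thus light-tailed losses help only together with smoothness of the samples.

The hard instances also satisfy $\|\nabla^2f(x,\xi)-\nabla^2F(x)\|_{L^q}\le\delta$ at every $x$. Both theorems are proved in Appendices A and B.

## 4 Optimal Method under $q$-Weak Average Smoothness

Write $h(x,\xi):=\mathrm{clip}(\nabla f(x,\xi),\lambda)$.

> **Algorithm 1: Dyadic-Clip-NSGD**
>
> **Input:** $x_0$, $T$, $\gamma$, $\lambda$, a depth $J$, and batch sizes $b_0,\dots,b_J$.
>
> For $t=0,\dots,T-1$:
> 1. Let the *level* $j$ be the largest integer in $[0,J]$ with $2^j\mid t$. Draw $b_j$ fresh samples $\xi_i$.
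> 2. If $j=J$, set $g_t=b_J^{-1}\sum_ih(x_t,\xi_i)$.
> 3. Otherwise, set $g_t=g_{t-2^j}+b_j^{-1}\sum_i[h(x_t,\xi_i)-h(x_{t-2^j},\xi_i)]$.
> 4. Set $x_{t+1}=x_t-\gamma g_t/\|g_t\|$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{T-1}$.

### 4.1 Convergence Analysis

**Theorem 4.1.** Suppose Assumptions 2.1–2.3 and either Assumption 2.5 or 2.6 hold. Set
$$\lambda=2\sigma_1\theta^{-1/p},\quad\gamma=\frac\varepsilon{\bar L},\quad T=\Big\lceil\frac{\bar L\Delta}{\varepsilon^2}\Big\rceil,\quad J=\Big\lfloor\log_2\frac{\lambda\theta^{1/q}}\varepsilon\Big\rfloor,$$
$$A=\sum_{i=0}^J2^{-(q-1)i/2},\qquad b_j=\Big\lceil\frac{2A\lambda^2\theta}{\varepsilon^2}\,2^{-(q+1)(J-j)/2}\Big\rceil.$$
Then Algorithm 1 returns a point with $\mathbb E\|\nabla F(\hat x)\|\le32e^4\varepsilon$ using
$$O\Big(A^2\Big[B+\frac{\bar L\Delta}{\varepsilon^2}Q\Big]\Big)$$
samples, each evaluated at no more than two points. Here $A=O(1)$ for $q>1$, and $A=J+1$ for $q=1$.

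The proof is in Appendix C. After rescaling $\varepsilon$, Theorems 3.1 and 4.1 establish (2) for every $K\ge2$.

### 4.2 Discussion of the Obtained Results

For fixed problem constants, put $\nu=\max\{p,r\}$. The optimal exponent is
$$\max\Big\{2+\nu'\Big(\frac2p-1\Big),\ 3+\nu'\Big(\frac1p+\frac1q-1\Big)\Big\}.$$
It is smaller than the exponent in (1) exactly when $r>p$ and $(p,q)\ne(2,2)$. For bounded loss noise, $r=2q$, so this covers every $p<2$. For nonnegative losses it covers $p<2q/(q+1)$, which is exactly the range where the first term of (1) dominates.

The order of clipping and differencing matters in the analysis. The double-clipped method of Fradin et al. clips each gradient difference, which introduces a new bias at every step. Differences of clipped gradients telescope, so only the bias at the current point remains.

The gradient index $p$ survives in (2) because of the dimension. By Lemma C.1, every fixed projection of the noise has tail $O(t^{-r})$, but its norm can be much heavier over a long range of scales. Our lower bounds accordingly use very large dimensions. We do not address fixed dimension or unknown parameters.

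## 5 High-Probability Convergence under Similarity

When $\delta\ll L_1$, we center the clipping ball at the previous estimate and replace batch means by medians of means. Appendix D specifies the method.

**Theorem 5.1.** Under Assumptions 2.1, 2.2, 2.4 and 2.5, for every $\beta\in(0,1)$ this variant returns a point with $\|\nabla F(\hat x)\|\le18\varepsilon$ with probability at least $1-\beta$. Its sample complexity is the right side of (5), up to factors polylogarithmic in $L_1\Delta/\varepsilon^2$, $\sigma_1/\varepsilon$ and $1/\beta$.

## A The Worst-Case Function

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\alpha>0$, set
$$\phi_\alpha(t):=\int_0^t\big(1-\Psi(|u|/\alpha)\big)\,du.$$
This function is the identity on $[-\alpha,\alpha]$, and its derivatives vanish for $|t|\ge2\alpha$. Moreover $|\phi_\alpha|\le2\alpha$, $0\le\phi_\alpha'\le1$ and $|\phi_\alpha''|\le C/\alpha$. Put
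$$\Phi:=8+\phi_4,\qquad C_0:=1+16\|\Psi'\|_\infty,\qquad R:=10C_0,\qquad\chi(x):=1-\Psi(\|x\|/R).$$

The construction has integer parameters $T,m\ge1$ and real parameters
$$\kappa:=40R\sqrt m,\qquad0<w\le1/\kappa,\qquad\mu\ge1/8,\qquad\theta\in(0,1].$$
Here $\theta$ is free until Section B.2. We choose a large integer $D$ after these parameters, and a large $d$ last.

The variable is $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, and the starting point is the origin. For each block $i$, draw independent hidden vectors $a_i,v_{i1},\dots,v_{iD}\sim\mathcal N(0,I/d)$. Let $\mathcal E$ be the event that all matrices $[a_i,v_{i1},\dots,v_{iD}]$ have their singular values in $[0.9,1.1]$. Its probability tends to one as $d\to\infty$. All deterministic estimates below are made on $\mathcal E$.

### A.1 One Block

Drop the block index and write
$$X_j=a+\kappa v_j,\qquad z=\langle a,x\rangle,\qquad u_j=\kappa\langle v_j,x\rangle,\qquad y_j=\langle X_j,x\rangle=z+u_j.$$
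The function $\vartheta(t):=t-\phi_{4w}(t)$ is nondecreasing and vanishes on $[-4w,4w]$. For $S\subseteq[D]$, define $\hat z_S(x)$ by
$$\kappa^2\hat z_S=\sum_{j\in S}\vartheta(y_j-\hat z_S).\tag{6}$$
Monotonicity gives a unique solution, which is smooth by the implicit function theorem. It involves only the vectors $X_j$ with $j\in S$. Set
$$\hat z:=\hat z_{[D]},\qquad\Sigma:=\kappa^{-2}\sum_{j=1}^D\Psi(|u_j|/w),\qquad\tau:=(1-\Psi(\Sigma))\,\phi_w(z-\hat z).$$

**Lemma A.1.** Everywhere, $|\tau|\le2w$, $\|\nabla\tau\|\le C$ and $\|\nabla^2\tau\|\le C/w$.

*Proof.* Use dots for derivatives along a unit direction. Then $|\dot z|\le2$ and $\sum_j\dot u_j^2\le2\kappa^2$. Hence $\|\nabla^2\Sigma\|\le C/w^2$, and (4) gives $\|\nabla\Sigma\|\le C\sqrt\Sigma/w$. The first two derivatives of $1-\Psi(\Sigma)$ are therefore bounded by $C/w$ and $C/w^2$.

Since $|\phi_w|\le2w$, it remains to show that $|\dot{\hat z}|\le C$ and $|\ddot{\hat z}|\le C/w$ wherever $\Sigma\le2$ and $|z-\hat z|\le2w$.

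At such a point, let $I=\{j:|y_j-\hat z|>4w\}$. Each $j\in I$ has $|u_j|>2w$, so $|I|\le2\kappa^2$ and $\sum_{j\in I}\dot y_j^2\le C\kappa^2$. Differentiating (6) gives
$$\Big(\kappa^2+\sum_{j\in I}\vartheta'_j\Big)\dot{\hat z}=\sum_{j\in I}\vartheta'_j\dot y_j,\qquad\Big(\kappa^2+\sum_{j\in I}\vartheta'_j\Big)\ddot{\hat z}=\sum_{j\in I}\vartheta''_j(\dot y_j-\dot{\hat z})^2,$$
where $\vartheta'_j$ and $\vartheta''_j$ are evaluated at $y_j-\hat z$. Both bounds follow from Cauchy–Schwarz, $0\le\vartheta'\le1$ and $|\vartheta''|\le C/w$. ∎

For independent $b\sim\mathrm{Ber}(\theta)$ and $j$ uniform on $[D]$, define the noise of the block by
$$P_j:=\phi_{4w}(\tau+u_j),\qquad Z(x;b,j):=\tau-8w-\frac b\theta(P_j-8w).$$
Since $P_j\le8w$, we have $Z\ge-10w$.

### A.2 The Chain

Let $\pi_0=1$ and, for $1\le i\le T$,
$$\pi_i=\chi(x_i)\Psi(z_i-1),\qquad\bar\pi_i=\chi(x_i/2)\Psi(z_i),\qquad\Theta_i=\pi_{i-1}\chi(x_i)\Big[1-\Psi\Big(3\sum_{l\ge i}\bar\pi_l\Big)\Big].$$
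A sample $\xi=(b_i,j_i)_{i\le T}$ consists of independent labels for all blocks. Define
$$F_0(x)=\frac\mu2\|x\|^2-\sum_{i=1}^T\pi_{i-1}\chi(x_i)\Phi(z_i),\qquad f(x,\xi)=F_0(x)+\sum_{i=1}^T\Theta_iZ_i(x_i;b_i,j_i),$$
and $F=\mathbb Ef$. The two terms with index $i$ form *stage* $i$.

**Lemma A.2.** For all sufficiently large $D$, independently of $d$, the following hold.

1. $\|\nabla^2F\|\le C+\mu$, $\ F(0)=-8$, $\ F(0)-\inf F\le CT/\mu$, and $f\ge F-11w$.
2. At every point,
$$\|f-F\|_{L^s}\le Cw\theta^{-1/s'},\qquad\|\zeta\|_{L^p}\le C\kappa\theta^{-1/p'},\qquad\|\nabla^2f-\nabla^2F\|_{L^q}\le Cw^{-1}\theta^{-1/q'}.$$
3. Suppose $\mu=1/8$ or $T=1$. Then $\|\nabla F(x)\|\le1/16$ implies $z_T>\|x_T\|/3$.

*Proof.* **Step 1: The weights.** We have $\bar\pi_l=1$ on the closed support of $\pi_l$, whereas $\sum_{l\ge i}\bar\pi_l\le2/3$ on the closed support of $\Theta_i$. So the $\Theta_i$ have pairwise disjoint closed supports.

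By (4), $\|\nabla\bar\pi_l\|^2\le C\bar\pi_l$. These functions depend on different blocks. Hence their sum has bounded Hessian, and has bounded gradient wherever it is at most $1$. Thus $\Theta_i$ and its first two derivatives are bounded by $C$.

**Step 2: The noise.** Fix a point in the support of $\Theta_i$, so that $\|x_i\|\le2R$. Call $j$ *exceptional* if $|u_j|\ge2w$ in this block. There are at most $2R^2\kappa^2/w^2$ such indices, a bound independent of $D$. For every other index, $P_j=\tau+u_j$ near the point.

By Lemma A.1, we always have $|P_j|\le8w$ and $\|\nabla P_j\|\le C\kappa$. Also $\|\nabla^2P_j\|\le C/w$ for nonexceptional $j$, and $\|\nabla^2P_j\|\le C\kappa^2/w$ for exceptional $j$. For large $D$ it follows that $\mathbb E_j\|\nabla^2P_j\|^2\le C/w^2$.

Now use $\kappa\le1/w$, the product rule, and $\|1+b/\theta\|_{L^a}\le2\theta^{-1/a'}$. They give the bounds of part 2 for $f-F_0$. Centering costs at most a factor of two.

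**Step 3: The mean.** Near the same point,
$$\mathbb EZ_i=-\frac1D\sum_{j\text{ nonexceptional}}u_j+\frac1D\sum_{j\text{ exceptional}}(\tau-P_j).$$
The first term is linear, with gradient of norm at most $1.1\kappa/\sqrt D$. The second sum has a bounded number of terms. So $F-F_0$ and its first two derivatives tend to zero uniformly as $D\to\infty$. Choose $D$ so that they are at most $w$, $1/16$ and $1$, respectively.

Each term of the sum in $F_0$ depends on two adjacent blocks and has bounded derivatives. Hence $F-\frac\mu2\|x\|^2$ has Hessian bounded by $C$ and is $C\sqrt T$-Lipschitz. This gives the Hessian and gap bounds. Direct evaluation gives $F(0)=-8$, and $f\ge F_0-10w\ge F-11w$.

**Step 4: Stationary points.** If $\|\nabla F\|\le1/16$, then $\|\nabla F_0\|\le1/8$. As a function of $x_i$, $F_0$ equals a constant plus $\frac\mu2\|x_i\|^2-\chi(x_i)W_i(z_i)$, where
$$W_i(z)=\pi_{i-1}\Phi(z)+\Psi(z-1)\chi(x_{i+1})\Phi(z_{i+1}).$$
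The second term is absent for $i=T$. We have $W_i\ge0$ and $0\le W_i'\le C_0$. Since $\chi$ decreases radially,
$$\nabla_{x_i}F_0=\mu_ix_i-\chi(x_i)W_i'a_i\quad\text{for some }\mu_i\ge\mu.$$
Therefore $\|x_i\|\le8.8C_0+1<R$ for all $i$. All cutoffs are then locally equal to one, and
$$\|\mu x_i-W_i'a_i\|\le\tfrac18,\qquad\mu z_i\ge0.81W_i'-0.14.$$
In particular $z_i>-4$. If $\pi_{i-1}=1$, then either $z_i>4$, or $W_i'\ge1$ and $\mu z_i\ge0.67$.

For $\mu=1/8$ both alternatives give $z_i>4$, so $\pi_i=1$. By induction $\pi_{T-1}=1$, and this also holds when $T=1$. Finally, $W_T'\le1$ gives $\mu\|x_T\|\le1.225$ and hence $\|x_T\|\le9.8$. Either alternative now yields $z_T>\|x_T\|/3$. ∎

## B Proofs of the Lower Bounds

### B.1 What a Query Reveals

For one block and a set $S\subseteq[D]$ with $|S|\le m$, put
$$\hat a_S=\frac{\sum_{j\in S}X_j}{\kappa^2+|S|},\qquad a_S^\perp=a-\hat a_S.$$
Under the unconditioned Gaussian law, $a_S^\perp$ has zero covariance with each $X_j$, $j\in S$. Hence the family $(X_j)_{j\in S}$, the vector $a_S^\perp$ and the vectors $v_j$, $j\notin S$, are independent. Together they determine all hidden vectors of the block. On $\mathcal E$,
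$$\|\hat a_S\|\le1.1\sqrt{m^2+m\kappa^2}/\kappa^2\le1/(20R).$$

Let $\eta=w/(20R\kappa)$. Call $x\in\mathbb R^d$ *$S$-blind* if
$$|\langle a_S^\perp,x\rangle|\le\eta\|x\|\quad\text{and}\quad|\langle v_j,x\rangle|\le\eta\|x\|\ \text{ for all }j\notin S.$$
On $\mathcal E$, every blind vector satisfies
$$|z|\le\|x\|/(10R).\tag{7}$$

Define $f^{k,S}$ from $f$ by deleting the stages after $k$, setting $\bar\pi_l=0$ for $l\ge k$, and replacing stage $k$ by
$$-\pi_{k-1}\chi(x_k)\Big[8+8w+\hat z_S+\frac{b_k}\theta\big(\phi_{4w}(y_{j_k}-\hat z_S)-8w\big)\Big].\tag{8}$$
Here $\hat z_S$ and $y_{j_k}$ refer to block $k$. If $b_k=0$ or $j_k\in S$, this function involves the hidden vectors of blocks $k,\dots,T$ only through $(X_{kj})_{j\in S}$.

**Lemma B.1.** On $\mathcal E$, suppose that $x_k$ is $S$-blind and that $x_l$ is $\emptyset$-blind for all $l>k$. Then $f(\cdot,\xi)=f^{k,S}(\cdot,\xi)$ in a neighborhood of $x$.

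*Proof.* For $l\ge k$, either $\|x_l\|>4R$, or $|z_l|\le0.4$ by (7). In both cases $\pi_l=\bar\pi_l=0$ near $x$. So the later stages vanish and $\Theta_k=\pi_{k-1}\chi(x_k)$. If $\|x_k\|>4R$, both versions of stage $k$ vanish nearby.

Otherwise $|\langle a_S^\perp,x_k\rangle|\le w/5$, and $|u_j|\le w/5$ for $j\notin S$. Since $|\vartheta(t)-t|\le8w$, equation (6) gives
$$|\hat z_S-\langle\hat a_S,x_k\rangle|\le8wm/\kappa^2\le w/5.$$
Thus $|z-\hat z_S|\le2w/5$, and $|y_j-\hat z_S|\le3w/5$ for $j\notin S$. These values lie strictly inside the interval where $\vartheta$ vanishes. So $\hat z_S$ also solves (6) for the full set $[D]$, and $\hat z=\hat z_S$ near $x_k$.

Moreover $\Sigma\le m/\kappa^2<1$. Locally we therefore have $\tau=z-\hat z_S$, $\ \tau+u_j=y_j-\hat z_S$ and $\Phi(z)=8+z$. Substituting into stage $k$, the terms in $z$ cancel and leave (8). ∎

**Lemma B.2.** Suppose $\mu=1/8$ or $T=1$, and let $N\le mT/(4\theta)$. For $d$ large enough, every $N$-round algorithm has $\|\nabla F(\hat x)\|>1/16$ with probability greater than $1/2$, for some realization of the hidden vectors in $\mathcal E$.

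*Proof.* **Step 1: A censored oracle.** Divide time into phases $k=1,\dots,T$. A round of phase $k$ is a *hit* if its sample has not yet been used in this phase and has $b_k=1$. The phase ends after its $m$-th hit. Let $S$ collect the indices $j_k$ of the hits so far in the phase, including the current round.

The censored oracle returns the true $F(x)$, together with the value and derivatives of $f^{k,S}(\cdot,\xi)$. It never reads the $k$-th label of a sample before phase $k$. At the sample's first use in that phase, this label is therefore independent of the past and of the hidden vectors.

This has two consequences. First, the expected number of hits is at most $N\theta$, so phase $T$ is completed with probability at most $1/4$. Second, the law of the process is unchanged if the indices of the hits in each phase are read from a list of $m$ independent uniform indices, drawn in advance.

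**Step 2: Queries are blind.** Let $v\sim\mathcal N(0,\alpha I/d)$ with $\alpha\le1$. Suppose $x^1,\dots,x^n$ are chosen adaptively, using independent randomness and the earlier values $\langle v,x^i\rangle$. By Gram–Schmidt, the projection of $v$ onto their span has expected squared norm at most $n/d$. Therefore
$$\mathbb P\big(\exists i:\ |\langle v,x^i\rangle|>\eta\|x^i\|\big)\le n/(\eta^2d).\tag{9}$$

Condition on the lists and treat the output as a final query. Fix $k$ and $0\le l\le m$, and let $S$ consist of the first $l$ entries of list $k$. Consider all queries up to and including the round in which phase $k$ ends or has its $(l+1)$-th hit.

The replies preceding these queries depend on $a_S^\perp$ and on $v_{kj}$, $j\notin S$, only through inner products with earlier queries. Those inner products enter through the values $F(x)$. So (9) applies to each of these vectors, with $n=KN+1$.

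Take a union bound over $k$, $l$ and $j$. With probability tending to one as $d\to\infty$, uniformly over algorithms, every query made during the $T$ phases satisfies the blindness hypothesis of Lemma B.1.

**Step 3: Conclusion.** With probability at least $3/4-o(1)$, the event $\mathcal E$ holds, all queries are blind, and phase $T$ is not completed. By Lemma B.1 and induction, the true and censored runs then coincide. By (7) and Lemma A.2(3), the output has gradient norm greater than $1/16$. Averaging over the hidden vectors proves the claim. ∎

### B.2 Proof of Theorem 3.2

**Step 1: Parameters.** Let $\bar\varepsilon=C_1\varepsilon$ for a large universal constant $C_1$, and take $c\le1/(2C_1)$. Define $\theta$ by (3) with $\bar\varepsilon$ in place of $\varepsilon$. Then
$$\sigma_1\theta^{1/p'}\ge\bar\varepsilon,\qquad\sigma_0\delta\,\theta^{1/s'+1/q'}\ge\bar\varepsilon^2.\tag{10}$$
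Set
$$m=\Big\lfloor\frac{\sigma_1^2\theta^{2/p'}}{\bar\varepsilon^2}\Big\rfloor,\quad\ell_0=\frac{\bar\varepsilon}{\delta\theta^{1/q'}},\quad\ell=\max\Big\{\kappa\ell_0,\frac{\bar\varepsilon}{L_1}\Big\},\quad w=\frac{\ell_0}\ell,\quad M=\frac\Delta{\bar\varepsilon\ell}.$$
If $M\ge1$, take $T=\lfloor M\rfloor$ and $\mu=1/8$. Otherwise take $T=1$ and $\mu=1/(8M)$. The instance is $\tilde f(x,\xi)=32\varepsilon\ell\,f(x/\ell,\xi)$.

**Step 2: Admissibility.** By Lemma A.2(2) and (10), the moments of the loss, gradient and Hessian noise are at most
$$C\varepsilon\ell_0\theta^{-1/s'}\le\frac{C\sigma_0}{C_1},\qquad C\varepsilon\kappa\theta^{-1/p'}\le\frac{C\sigma_1}{C_1},\qquad\frac{C\varepsilon}{\ell_0}\theta^{-1/q'}\le\frac{C\delta}{C_1}.$$
The last bound gives similarity, by integrating along segments and using Minkowski's inequality.

Since $T/\mu\le8M$, the initial gap is at most $C\Delta/C_1$. Since $\bar\varepsilon^2\le L_1\Delta$, the smoothness constant $32\varepsilon(C+\mu)/\ell$ is at most $CL_1/C_1$. For large $C_1$ all assumptions hold, and the gap is at most $\Delta/2$.

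**Step 3: Counting rounds.** By Lemma B.2, at most $mT/(4\theta)$ rounds leave an expected gradient norm greater than $\varepsilon$. We have $m/\theta\asymp B$ and $T\asymp1+M$. Also
$$M\frac m\theta\asymp\frac\Delta{\varepsilon^2}\min\big\{L_1B,\ \delta\sqrt m\,\theta^{-1/q}\big\}\asymp\frac\Delta{\varepsilon^2}\min\{L_1B,\ \delta Q\}.$$

**Step 4: The deterministic term.** Use the noiseless instance $f=F_0$, with $\mu=1/8$, $\ell=\bar\varepsilon/L_1$ and $T=\lfloor L_1\Delta/\bar\varepsilon^2\rfloor$. In round $k$, censor the oracle by deleting the stages after $k$. Its reply then involves only $a_1,\dots,a_k$.

By (9), with probability tending to one, blocks $k,\dots,T$ of the queries in round $k$ are $\emptyset$-blind, for every $k\le T$. In that case the deleted stages vanish near the queries. After at most $T-1$ rounds, the output is blind in block $T$ and so is not stationary. Hence $\Omega(L_1\Delta/\varepsilon^2)$ rounds are necessary. ∎

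If $p=r=1$, then (10) holds for every $\theta$. Letting $\theta\to0$ shows that the complexity is infinite in this excluded case.

### B.3 Proof of Theorem 3.1

Use the instance of Steps 1–3 with $L_1=\delta=\bar L/2$. It satisfies Assumption 2.3, and $Q\le B$ gives the stated bound under Assumption 2.5.

For Assumption 2.6, take $s=1$ and $\sigma_0=\Delta$. Lemma A.2(1) and (10) give $\tilde f\ge\tilde F-352\varepsilon\ell_0\ge\tilde F-\Delta/2$ for large $C_1$. Add the known constant $\Delta+256\varepsilon\ell$ to every sample. The objective then equals $\Delta$ at the origin and is at least $\Delta/2$ everywhere, so every sample is nonnegative. ∎

## C Missing Proofs in Section 4

### C.1 Auxiliary Lemmas

**Lemma C.1 (Contribution of rare samples).** Let $\omega(\xi)\in[0,1]$ satisfy $\mathbb P(\omega\ne0)\le\theta$, and suppose Assumption 2.2 holds. For every $x$:

1. $\|\mathbb E[\omega\zeta(x,\xi)]\|\le\sigma_1\theta^{1/p'}$.
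2. Under Assumptions 2.4 and 2.5, $\|\mathbb E[\omega\zeta(x,\xi)]\|\le2\sqrt{\sigma_0\delta}\,\theta^{1/r'}$.
3. Under Assumptions 2.3 and 2.6, $\|\mathbb E[\omega\nabla f(x,\xi)]\|\le\sqrt{2\bar LF(x)}\,\theta^{1/r'}$.

*Proof.* Part 1 is Hölder's inequality.

For part 2, let $H(y)=\mathbb E[\omega\,(f(y,\xi)-F(y))]$. By Hölder's inequality, $|H|\le\sigma_0\theta^{1/s'}$ and the field $\mathbb E[\omega\zeta(y,\xi)]$ is $\delta\theta^{1/q'}$-Lipschitz. Fubini's theorem along segments shows that this field is $\nabla H$. Apply (4), using $1/s'+1/q'=2/r'$.

For part 3, apply (4) to $H(y)=\mathbb E[\omega f(y,\xi)]$. This function satisfies $0\le H\le F$, its gradient is $\bar L\theta^{1/q'}$-Lipschitz, and $1/q'=2/r'$ when $s=1$. ∎

From now on we use the parameters of Theorem 4.1. By Markov's inequality, (3) and $\theta\le1/144$,
$$\mathbb P(\|\zeta\|>\lambda/2)\le\theta,\qquad\lambda\theta\ge2\varepsilon,\qquad\lambda\ge24\sigma_1\ge32\varepsilon.\tag{11}$$
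In particular $J\ge0$. Write
$$\bar h(x)=\mathbb Eh(x,\xi),\quad G=\|\nabla F(x)\|,\quad\rho=\max\{1,G/\lambda\},\quad\Gamma=(F(x)-\inf F)/\Delta.$$
A subscript $t$ indicates evaluation at $x_t$.

**Lemma C.2 (Clipping bias).** $\|\rho\bar h(x)-\nabla F(x)\|\le G/8+(3+\Gamma)\varepsilon$.

*Proof.* Suppose $G\le\lambda/2$. Then $\rho=1$ and $\nabla F-\bar h=\mathbb E[\omega\nabla f]$, where $\omega=(1-\lambda/\|\nabla f(x,\xi)\|)_+$. By (11), $\mathbb P(\omega\ne0)\le\theta$.

If the first term attains the minimum in (3), Lemma C.1(1) bounds the bias by $\theta G+\varepsilon$. Otherwise there are two cases. Under Assumption 2.5, part 2 with similarity constant $2\bar L$ gives $\theta G+3\varepsilon$. Under Assumption 2.6 we have $F(x)\le(1+\Gamma)\Delta$, so part 3 gives $\varepsilon\sqrt{2(1+\Gamma)}\le(3+\Gamma)\varepsilon$.

Now suppose $G>\lambda/2$. Clipping is nonexpansive, so $\|\bar h-\nabla F/\rho\|\le\sigma_1$. Finally $\rho\sigma_1\le\max\{\lambda,G\}/24\le G/8$. ∎

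An *epoch* consists of $2^J$ consecutive steps starting at a multiple of $2^J$.

**Lemma C.3 (Estimation error).** Let $e_t=g_t-\bar h(x_t)$. Conditionally on the history before the epoch containing $t$, we have $\mathbb E\|e_t\|^2\le\varepsilon^2$.

*Proof.* One summand at level $J$ has conditional variance at most
$$\mathbb E\min\{2\lambda,\|\zeta\|\}^2\le(2\lambda)^{2-p}\sigma_1^p\le\lambda^2\theta.$$
At level $j<J$ the two points are at most $2^j\gamma$ apart. A summand has norm at most $2\lambda$ and $L^q$ norm at most $2^j\varepsilon$. Its variance is therefore at most
$$(2\lambda)^{2-q}(2^j\varepsilon)^q\le2\lambda^2\theta\,2^{-q(J-j)}.$$

The index $t-2^j$ lies in the same epoch as $t$ and has a higher level. Unrolling the recursion thus writes $e_t$ as a sum of at most one batch error per level. These errors are martingale differences, so
$$\mathbb E\|e_t\|^2\le\sum_{j=0}^J\frac{2\lambda^2\theta\,2^{-q(J-j)}}{b_j}\le\frac{\varepsilon^2}A\sum_{j=0}^J2^{-(q-1)(J-j)/2}=\varepsilon^2.\qquad∎$$

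### C.2 Proof of Theorem 4.1

For any vector $v$, we have $\langle\nabla F,v/\|v\|\rangle\ge G-2\|v-\nabla F\|$. Apply this with $v=\rho_tg_t$. Smoothness and Lemma C.2 give
$$F(x_{t+1})\le F(x_t)-\tfrac34\gamma G_t+2\gamma(3+\Gamma_t)\varepsilon+2\gamma\rho_t\|e_t\|+\tfrac12\gamma\varepsilon.$$

Let $t_0$ be the start of the epoch containing $t$. Since $|G_t-G_{t_0}|\le2^J\varepsilon\le\lambda$, we have $\rho_t\le2\rho_{t_0}\le4\rho_t$. The quantity $\rho_{t_0}$ is determined before the epoch. Hence Lemma C.3 and (11) give
$$\mathbb E[\rho_t\|e_t\|]\le4\varepsilon\,\mathbb E\rho_t\le4\varepsilon+\tfrac18\mathbb EG_t.$$
With $\alpha=\gamma\varepsilon/\Delta$, it follows that
$$\Delta\,\mathbb E\Gamma_{t+1}\le(1+2\alpha)\Delta\,\mathbb E\Gamma_t-\tfrac12\gamma\,\mathbb EG_t+15\gamma\varepsilon.$$
Divide by $(1+2\alpha)^{t+1}$ and sum over $t$. Since $1\le\alpha T\le2$ and $\Gamma_0\le1$,
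$$\frac\gamma{2e^4}\sum_{t<T}\mathbb EG_t\le\Delta+15\gamma\varepsilon T\le16\gamma\varepsilon T.$$
This is the stated accuracy.

One epoch uses at most
$$\sum_{j=0}^J2^{J-j}b_j\le\frac{2A^2\lambda^2\theta}{\varepsilon^2}+2^{J+1}=O\Big(\frac{A^2\lambda^2\theta}{\varepsilon^2}\Big)$$
samples, because $2^J\le\lambda/\varepsilon\le\lambda^2\theta/\varepsilon^2$. There are at most $1+2T\varepsilon/(\lambda\theta^{1/q})$ epochs. The identities $\lambda^2\theta/\varepsilon^2=4B$ and $\lambda\theta^{1/q'}/\varepsilon=2Q$ complete the proof. ∎

## D Missing Proofs in Section 5

We use the following median rule (see Hsu and Sabato, 2016). Among $k$ independent estimates, select the one that is the center of the smallest ball containing more than half of them. Suppose each estimate is within $\eta$ of the target with probability at least $3/4$. By Hoeffding's inequality, the selected one is then within $3\eta$ with probability at least $1-e^{-k/8}$.

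Consequently, the mean of a vector with variance at most $V$ can be estimated within $\eta$ from $O((1+V/\eta^2)k)$ samples, with failure probability at most $e^{-k/8}$.

**Proof of Theorem 5.1.** Set $\lambda=2\sigma_1\theta^{-1/p}$, $\gamma=\varepsilon/L_1$ and $T=\lceil L_1\Delta/\varepsilon^2\rceil$. The bounds (11) still hold. Let $J$ be the largest integer in $[0,\lceil\log_2T\rceil]$ with $2^J\gamma\delta\le\lambda\theta^{1/q}$, or $0$ if there is none. For a center $y$, define
$$h(x,y,\xi)=y+\mathrm{clip}(\nabla f(x,\xi)-y,\lambda).$$

**Step 1: Bias and variance.** Put $u=y-\nabla F(x)$. Then $h-\nabla F(x)=u+\mathrm{clip}(\zeta-u,\lambda)$, which is nonexpansive in $\zeta$ and in $u$ separately. As in Lemma C.3, its variance is at most $\lambda^2\theta$.

If $\|u\|\le\lambda/2$, clipping occurs with probability at most $\theta$. Lemma C.1(1)–(2) and (3) then give
$$\|\mathbb Eh(x,y,\xi)-\nabla F(x)\|\le2\varepsilon+\theta\|u\|.\tag{12}$$

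**Step 2: The method.** Apply the median rule to single gradients at $x_0$. This gives a center with error at most $12\sigma_1\le\lambda/2$. Then replace the center $\lceil\log(\sigma_1/\varepsilon)\rceil$ times by an $\varepsilon$-accurate estimate of $\mathbb Eh(x_0,y,\xi)$. By (12), the resulting center $y_0$ has error at most $5\varepsilon$.

Now run Algorithm 1 with $h_t(\xi)=h(x_t,y_t,\xi)$ in place of $h(x_t,\xi)$, where $y_{t+1}=g_t$. At level $j$, estimate the required mean within $\varepsilon/(J+1)$ by the median rule, using the variance bound
$$V_j=4\lambda^2\theta\,2^{j-J}+200\varepsilon^2.$$
Take $k=\lceil8\log(n/\beta)\rceil$, where $n=T+1+\lceil\log(\sigma_1/\varepsilon)\rceil$ is the total number of estimates. Return the iterate with the smallest $\|g_t\|$.

**Step 3: Accuracy.** Suppose that all earlier estimates were accurate and that all centers up to $y_t$ have error at most $5\varepsilon$. For $j<J$, the difference $h_t-h_{t-2^j}$ deviates from $\nabla F(x_t)-\nabla F(x_{t-2^j})$ by at most
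$$\min\{2\lambda,\ \|\zeta(x_t,\xi)-\zeta(x_{t-2^j},\xi)\|\}+10\varepsilon.$$
By similarity and the choice of $J$, its variance is at most $V_j$. At level $J$ the bound follows from Step 1.

If the current estimate is also accurate, telescoping gives $\|g_t-\mathbb E_\xi h_t\|\le\varepsilon$. By (12), $\|g_t-\nabla F(x_t)\|\le4\varepsilon$. Hence $y_{t+1}$ has error at most $5\varepsilon$ at $x_{t+1}$, which closes the induction.

A union bound on the first failure shows that all these bounds hold with probability at least $1-\beta$. On that event,
$$F(x_{t+1})\le F(x_t)-\gamma\big(\|\nabla F(x_t)\|-9\varepsilon\big).$$
Some iterate therefore has gradient norm at most $10\varepsilon$, and the returned one has gradient norm at most $18\varepsilon$.

**Step 4: Cost.** Level $j$ occurs at most $1+T/2^j$ times. Up to the stated logarithmic factors, the number of samples is $T+B(1+T/2^J)$. By the definition of $J$,
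$$T/2^J\le\min\big\{T,\ 1+2T\gamma\delta/(\lambda\theta^{1/q})\big\}.$$
Substituting the values of $T$, $\gamma$ and $\lambda$ gives the right side of (5). ∎
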